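# A Short Proof of the Basic Properties of the KSOC Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the Kronecker product (KSOC) constraint $K(x,X)\succeq 0$ that Anstreicher derived from the inequalities $\|x\|\le 1$ and $\|A(x-h)\|\le 1$, where $A$ is a nonsingular $n\times n$ matrix and $X$ stands for $xx^T$. He proved that this constraint implies all of the associated SOC-RLT constraints, and that it implies both original inequalities and forces $X=xx^T$ if either is tight. He also proved that when $\|A(x-h)\|<1$ it can be tested, and a cut found, using an explicit matrix of order $n+1$. We obtain all of these results from one expansion of the quadratic form of $K(x,X)$. The argument rests on the fact that $K(x,X)$ has an identity matrix of order $n^2$ as a principal submatrix, so that completing one square removes all but $2n+1$ variables. No congruence transformation or matrix inverse has to be constructed.

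**Keywords:** semidefinite optimization, Kronecker product, second-order cone, two-trust-region subproblem.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26.

## 1 Introduction

The *Kronecker product* $G\otimes H$ of two matrices is the block matrix whose $(i,j)$ block is $g_{ij}H$. We write $G\succeq 0$ when $G$ is symmetric and positive semidefinite (PSD). The $j$th column of a matrix $P$ is $P_j$, and $(u;v)$ is the vector with $u$ stacked above $v$. We put $P\bullet Q=\operatorname{tr}(PQ^T)$ and $\|P\|_F^2=P\bullet P$, so that $P\bullet uv^T=u^TPv$. The constraints studied here are valid because of the following standard fact [5, Chapter 4].

**Proposition 1.** *The Kronecker product of two PSD matrices is PSD.*

Suppose that $G(x)\succeq 0$ and $H(x)\succeq 0$ are affine matrix inequalities in $x\in\mathbb{R}^n$. Anstreicher [1] proposed linearizing $G(x)\otimes H(x)\succeq 0$ by substituting a symmetric matrix variable $X$ for $xx^T$. His analysis concerns the two second-order cone (SOC) constraints $\|x\|\le1$ and $\|A(x-h)\|\le 1$, where $A$ is $n\times n$ and nonsingular. We keep this setting throughout, and put

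$$y=A(x-h),\qquad M=A(X-hx^T).$$

Both are affine in $(x,X)$, and $M$ is the linearization of $yx^T$.

**Example 1.** Let $u$ and $v$ be unit vectors. Linearizing $(1-u^Tx)(1-v^Ty)\ge 0$ gives the Reformulation-Linearization Technique (RLT) constraint [7]

$$1-u^Tx-v^Ty+v^TMu\ge 0. \tag{1}$$

Linearizing $\|(1-u^Tx)y\|\le 1-u^Tx$ gives the SOC-RLT constraint [3, 8]

$$\|y-Mu\|\le 1-u^Tx, \tag{2}$$

in which $y-Mu=(u^Tx-1)Ah+Ax-AXu$.

**Example 2.** Define

$$G=\begin{pmatrix} I& x\\ x^T&1\end{pmatrix},\qquad H=\begin{pmatrix} I& y\\ y^T&1\end{pmatrix},\qquad H_j=\begin{pmatrix} x_jI& M_j\\ M_j^T&x_j\end{pmatrix},\quad j=1,\dots,n.$$

The two SOC constraints say that $G\succeq0$ and $H\succeq 0$. Linearizing $G\otimes H\succeq 0$ gives the *KSOC constraint* $K\succeq 0$ of [1], where

$$K=K(x,X)=\begin{pmatrix} H&&&H_1\\ &\ddots&&\vdots\\ &&H&H_n\\ H_1&\cdots&H_n&H\end{pmatrix}. \tag{3}$$

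In Section 2 we give a short proof of the results of [1] on the strength of this constraint and on its reduction to a matrix of order $n+1$. In Section 3 we recover the resulting cuts for the two-trust-region subproblem.

## 2 KSOC constraints

The main result of [1] has three parts, which appear there as Lemma 1, Lemma 2 and the reduction that follows Lemma 3. They are collected in Theorem 1 below. In [1] the first part is proved by a block matrix multiplication. The other two use successive congruence transformations of order $(n+1)^2$, after which a sum of $n$ products of block matrices has to be evaluated.

Later work has compared the KSOC constraint with stronger ones. Kılınç-Karzan and Sun [6] show that for ball constraints it is implied by a lifted relaxation of Burer [2]. Their proof bounds the quadratic form of the unlinearized product from below, with the test vector partitioned as it is here. Burer and Anstreicher [4] write $K$ in the coordinates $(x,y,M)$, as we do, and show that $K\succeq0$ follows from a constraint based on the Lorentz separable cone.[^1]

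[^1]: Our comparisons and numbered citations refer to the June 2016 version of [1]. An appendix of [4], which we have not consulted, describes an implementation of the constraint by cuts.

Our starting point is that deleting the last block row and column of (3), together with the last row and column of every remaining block, leaves the identity matrix of order $n^2$. We therefore treat the corresponding $n^2$ entries of a test vector as a single matrix $W$. That is, we write an arbitrary $b\in\mathbb{R}^{(n+1)^2}$ as

$$b=(B_1;\dots;B_n;a),\qquad B_j=(W_j;q_j),\qquad a=(p;\tau),$$

where $W$ is $n\times n$, $p,q\in\mathbb{R}^n$ and $\tau\in\mathbb{R}$. We also put

$$s=1-\|x\|^2,\qquad t=1-\|y\|^2,\qquad D=M-yx^T=A(X-xx^T).$$

**Lemma 1.** *For any $x$, $X$ and $b$, let*

$$E=\tau M+px^T+yq^T,\qquad \rho=a^THa+\|q\|^2+2q^T(M^Tp+\tau x),\qquad r=q+\tau x .$$

*Then*

$$b^TKb=\|W\|_F^2+2\,W\bullet E+\rho, \tag{4}$$

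*or, after completing the square,*

$$b^TKb=\|W+E\|_F^2+t\|r\|^2+2(p-\tau y)^TDr+s\,a^THa-4\tau p^TDx-\tau^2\|D\|_F^2. \tag{5}$$

*Proof.* By (3), $b^TKb=a^THa+\sum_j B_j^THB_j+2\sum_j B_j^TH_ja$. The two sums are

$$\begin{aligned}
\sum_j B_j^THB_j&=\|W\|_F^2+2\,W\bullet yq^T+\|q\|^2,\\
\sum_j B_j^TH_ja&=W\bullet(px^T+\tau M)+q^T(M^Tp+\tau x),
\end{aligned}$$

which gives (4). Hence $b^TKb=\|W+E\|_F^2+\rho-\|E\|_F^2$. Substituting $M=yx^T+D$ and $q=r-\tau x$, we get $E=px^T+yr^T+\tau D$ and

$$\begin{aligned}
\rho&=a^THa-(2\tau p^Ty+\tau^2)\|x\|^2+\|r\|^2+2(p^Ty)(x^Tr)+2p^TDr-2\tau p^TDx,\\
\|E\|_F^2&=\|p\|^2\|x\|^2+\|y\|^2\|r\|^2+2(p^Ty)(x^Tr)+2\tau y^TDr+2\tau p^TDx+\tau^2\|D\|_F^2.
\end{aligned}$$

Subtracting, and using $\|p\|^2+2\tau p^Ty+\tau^2=a^THa$, gives (5). □

Each part of the theorem now follows from a choice of $b$.

**Theorem 1** (Anstreicher [1])**.** *Let $A$ be nonsingular, let $x\in\mathbb{R}^n$, let $X$ be symmetric, and let $K$ be given by (3).*

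*(a) If $K\succeq 0$, then the SOC-RLT constraint (2) holds for every unit vector $u$.*

*(b) If $K\succeq 0$, then $\|x\|\le 1$ and $\|A(x-h)\|\le 1$, and equality in either one implies $X=xx^T$.*

*(c) Suppose that $t>0$, and define the matrix of order $n+1$*

$$Z'=sH-\begin{pmatrix}0&2Dx\\ 2x^TD^T&\|D\|_F^2\end{pmatrix}-\frac1t\begin{pmatrix}D\\ -y^TD\end{pmatrix}\begin{pmatrix}D\\ -y^TD\end{pmatrix}^T. \tag{6}$$

*Then $K\succeq 0$ if and only if $Z'\succeq 0$. Moreover, for any $a=(p;\tau)$, the vector $b$ determined by*

$$q=-\tau x-\tfrac1t D^T(p-\tau y),\qquad W=-(\tau M+px^T+yq^T) \tag{7}$$

*satisfies $b^TKb=a^TZ'a$.*

*Proof.* (a) For a unit vector $v$, take $W=vu^T$, $p=-v$, $q=-u$ and $\tau=1$, and let $\lambda=v^TMu-u^Tx-v^Ty$. Then $\|W\|_F^2=1$, $W\bullet E=\lambda$ and $\rho=3+2\lambda$, so (4) gives $4(1+\lambda)\ge 0$. This says that $v^T(y-Mu)\le 1-u^Tx$. Maximizing over $v$ gives (2).

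(b) Take $\tau=0$ and $W=-E$ in (5). Then

$$s\|p\|^2+2p^TDq+t\|q\|^2\ge 0\qquad\text{for all }p,q.$$

Choosing $p$ and $q$ to be multiples of coordinate vectors shows that $s\ge 0$, $t\ge 0$ and $D_{ij}^2\le st$ for all $i,j$. If $s=0$ or $t=0$, then $A(X-xx^T)=D=0$, and so $X=xx^T$.

(c) Completing the square in $r$ turns (5) into

$$b^TKb=\|W+E\|_F^2+t\,\big\|r+\tfrac1tD^T(p-\tau y)\big\|^2+a^TZ'a. \tag{8}$$

Thus $Z'\succeq0$ implies $K\succeq 0$. For any $a$, the choice (7) makes both squares vanish. This gives $b^TKb=a^TZ'a$, and with it the converse. □

The test vector in (a) is $(-u;1)\otimes(-v;1)$. Its first factor is the one used in [1], and the passage from (1) to (2) is the equivalence of the RLT and SOC-RLT families shown in [3]. The main saving is in (b) and (c), where (5) replaces both congruence transformations and all of the intermediate block matrices.

The matrix (6) is exactly the matrix $Z'(x,X)$ of [1]. Indeed, $A(x-Xx)=sAx-Dx$, so the off-diagonal vector in equation (2) of [1] equals $sy-2Dx$. Equation (4) of [1] accounts for the corner entry $\|D\|_F^2$ and the last term of (6). By (8), only one vector $b$ with last block $a$ satisfies $b^TKb=a^TZ'a$. Therefore (7) is also the vector constructed in [1].

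## 3 Cuts for the two-trust-region subproblem

The two-trust-region subproblem asks for the minimum of a possibly nonconvex quadratic function subject to $\|x\|\le1$ and $\|A(x-h)\|\le 1$. Its Shor relaxation has the constraints

$$X\succeq xx^T,\qquad \operatorname{tr}(X)\le 1,\qquad A^TA\bullet X-2h^TA^TAx+h^TA^TAh\le 1. \tag{9}$$

This relaxation is strengthened by SOC-RLT cuts in [3] and by KSOC cuts in [1]. The next lemma, stated without proof as Lemma 3 of [1], shows that the hypothesis $t>0$ of Theorem 1(c) holds whenever a cut might be needed.

**Lemma 2.** *If $(x,X)$ satisfies (9), then $s\ge0$ and $t\ge 0$. If also $X\ne xx^T$, then $s>0$ and, since $A$ is nonsingular, $t>0$.*

*Proof.* With $\widehat X=X-xx^T$, the constraints (9) read $\widehat X\succeq0$, $\operatorname{tr}(\widehat X)\le s$ and $\operatorname{tr}(A\widehat XA^T)\le t$. A PSD matrix has nonnegative trace, and positive trace unless it is zero. □

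Suppose that a point satisfying (9) is given. If $X=xx^T$, then $K=G\otimes H\succeq 0$ by Lemma 2 and Proposition 1. Otherwise $t>0$, and $Z'$ can be formed from (6) in $O(n^3)$ arithmetic operations. If $Z'\succeq0$, the KSOC constraint holds. If not, choose $a$ with $a^TZ'a<0$ and compute $b$ from (7).

Now hold $b$ fixed and let $(x,X)$ vary. By (4), the valid inequality $b^TK(x,X)b\ge 0$ is

$$\|b\|^2+2x^T(W^Tp+\tau q)+2y^T(Wq+\tau p)+2M\bullet(\tau W+pq^T)\ge 0 .$$

It is linear in $(x,X)$ and is violated at the given point. This is the cut used in [1].

Computations in [1] show that these cuts can improve on the whole SOC-RLT family. The following instance can be checked by hand.

**Example 3.** Let $n=2$, $A=I$ and $h=(-\tfrac12;0)$, and consider $x=0$, $X=\operatorname{diag}(\tfrac12,\tfrac14)$. Then $y=(\tfrac12;0)$, $M=D=X$, $s=1$ and $t=\tfrac34$. The constraints (9) hold because $X\succeq 0$ and $\operatorname{tr}(X)=\tfrac34$. Every SOC-RLT constraint (2) holds, because $\|y-Mu\|\le\tfrac12+\tfrac12=1$ for unit $u$. However, for $p=(-1;0)$ and $\tau=1$, formula (6) gives

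$$a^TZ'a=1-\tfrac5{16}-\tfrac34=-\tfrac1{16}.$$

The KSOC constraint is therefore violated, and (7) gives the cut with $q=(1;0)$ and $W=-\operatorname{diag}(1,\tfrac14)$.
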